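\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\emin}{\epsilon_{\min}}
\newcommand{\flow}{f_{\rm low}}
\newcommand{\bphi}{\overline{\phi}}
\newcommand{\barf}{\overline{f}}
\newcommand{\CHECK}{\textsf{CHECK}}
\newcommand{\TR}{\textsf{TR$q$EDAN}}

\title{A Short Proof of the Evaluation Complexity Bound\\
for a Trust-Region Method with Intrinsic Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bellavia, Gurioli, Morini and Toint bounded the number of evaluations used by
a trust-region method of arbitrary order when intrinsic noise limits the
accuracy of the objective function and of its derivatives. A self-contained
proof of their theorem is given, for the same algorithm and under the same
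assumptions, using only two short lemmas. The constants obtained do not depend
on the noise levels. The argument also yields the optimality guarantees at
termination. Three of these need a corrected constant for some admissible
choices in the algorithm, as is shown by counterexamples.
\end{abstract}

\section{Introduction}

How much analysis does it take to bound the cost of a trust-region method whose
evaluations cannot be made arbitrarily accurate? With exact evaluations, the
argument is short and well known (see \cite{CGT00} for the methods and
\cite{GST08} for their complexity). The radius stays away from zero, every
successful iteration therefore reduces the objective function by a fixed
amount, and unsuccessful iterations are counted in terms of successful ones.

The available analysis of the inexact case is much longer. Cartis, Gould and
Toint \cite{CGT20}, in a report written for their book \cite{CGT22}, showed that
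$\mathcal{O}(\epsilon^{-(q+1)})$ evaluations suffice to find a $q$-th order
$\epsilon$-approximate minimizer if any accuracy may be requested. Bellavia,
Gurioli, Morini and Toint \cite{BGMT21} then introduced noise levels
$\vartheta_f$ and $\vartheta_d$, below which the errors in the function and in
its derivatives cannot be reduced. Their main result
\cite[Theorem~3.12]{BGMT21} states that, up to a logarithmic term, their
\TR\ algorithm stops after
$\mathcal{O}(\min[\vartheta_f^{-1},(\vartheta_d\epsilon)^{-1},\epsilon^{-(q+1)}])$
evaluations, and describes the optimality of the point returned.\footnote{All
numbering and comparisons refer to the April 2021 version of \cite{BGMT21}. We
have not compared it with the text of the journal version or of \cite{CGT22}.}
Its proof takes eleven lemmas and an appendix, and calls on seven lemmas of
\cite{CGT20}.

\medskip\noindent
\textbf{Contributions.}
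We prove this theorem from Taylor's formula alone. Two observations shorten
the argument. First, the relative and absolute accuracy tests of the algorithm
amount to a single inequality. This inequality, or its negation, gives the
optimality guarantees and counts the accuracy updates in both inner loops at
once. Second, the decrement found in the termination test dominates both the
noise in the derivatives and the optimality threshold, and every trial step
retains two thirds of it. We then need no separate treatment of the noisy and
noiseless cases, no cases on the step length in the decrease estimate, no
hypothetical accuracy tests and no auxiliary criticality measure.

The explicit evaluation bounds and the $\epsilon$-optimality guarantees of
\cite{BGMT21} are obtained in full. The three guarantees for termination caused
by noise cannot be proved exactly as printed, because each fails for some
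admissible run. We prove them for all the runs they concern, with explicit
constants. These give the printed bounds when the last subproblem is solved to
within a factor two and each accuracy update multiplies the error bound by at
most $2/3$.

Several ingredients are borrowed. The algorithm is that of \cite{BGMT21}, and
its accuracy test goes back to \cite{BGMT19,CGT20}. The error bound
\eqref{err}, the comparison of two models through the exact decrement and the
classical count of unsuccessful iterations can be found in the proofs of
Lemmas~2.1, 3.2 and 3.1 of \cite{CGT20}, respectively. Our bound on the radius
follows the classical argument, in the direct form used for a stochastic method
in \cite[Lemma~3.2]{BGMT22}.

\medskip\noindent
\textbf{Outline.}
Section~\ref{s:taylor} defines the problem and the optimality measures.
Section~\ref{s:main} states the algorithm and proves the theorem, and
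Section~\ref{s:concl} concludes. The counterexamples, which play no part in the
proof, are in the appendix.

\medskip\noindent
\textbf{Basic notations.}
We write $\|\cdot\|$ for the Euclidean norm and for the norm it induces on
tensors, and $\nabla^\ell f(x)[v]^\ell$ for the $\ell$-th derivative of $f$ at
$x$ applied to $\ell$ copies of $v$.

\section{Taylor Decrements and Optimality Measures}\label{s:taylor}

The problem is to minimize $f$ over $\mathbb{R}^n$, under the following
assumptions.
\begin{description}
\item[AS.1:] $f$ is of class $C^q$, where $q\ge1$.
\item[AS.2:] $\nabla^1 f,\ldots,\nabla^q f$ are Lipschitz continuous on
$\mathbb{R}^n$. We let $L\ge1$ be a common Lipschitz constant.
\item[AS.3:] $f(x)\ge\flow$ for all $x$.
\end{description}
For $j\in\{1,\ldots,q\}$ and $r>0$, the Taylor decrement and the optimality
measure are
\[
\Delta T_j(x,v)=-\sum_{\ell=1}^j\frac{1}{\ell!}\nabla^\ell f(x)[v]^\ell
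\qquad\text{and}\qquad
\phi_j^r(x)=\max_{\|v\|\le r}\Delta T_j(x,v).
\]
The point $x$ is a $q$-th order $(\epsilon,\delta)$-approximate minimizer if
$\phi_j^\delta(x)\le\epsilon_j\delta^j/j!$ for $j=1,\ldots,q$. By AS.1, AS.2 and
Taylor's formula with integral remainder,
\begin{equation}\label{taylor}
|f(x)-f(x+v)-\Delta T_j(x,v)|\le \frac{L\|v\|^{j+1}}{(j+1)!}.
\end{equation}

The algorithm only has access to approximations of $f$ and of its derivatives.
It may prescribe bounds on their absolute errors, but not below the noise
levels $\vartheta_f\ge0$ and $\vartheta_d\ge0$, respectively. Suppose that it
holds approximations of $\nabla^1f(x),\ldots,\nabla^jf(x)$, each with an error
of norm at most $\zeta$. The \emph{model} $m(v)$ is obtained by substituting
them in $\Delta T_j(x,v)$, and we set $\bphi^r=\max_{\|v\|\le r}m(v)$. The
symbols $m$ and $\bphi^r$ always refer to the current point, degree and
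approximations. Define $\chi_j(r)=\sum_{\ell=1}^jr^\ell/\ell!$. Since
$e-1<7/4$,
\begin{equation}\label{chi}
r\le\chi_j(r)\le\tfrac74\max[r,r^j].
\end{equation}
Summing the errors term by term gives
\begin{equation}\label{err}
|m(v)-\Delta T_j(x,v)|\le\zeta\chi_j(r)\qquad\text{for }\|v\|\le r,
\end{equation}
and maximizing over the ball then gives
\begin{equation}\label{phi}
\phi_j^r(x)\le\bphi^r+\zeta\chi_j(r).
\end{equation}

\section{The Trust-Region Algorithm and Its Analysis}\label{s:main}

\subsection{Checking the accuracy}

The algorithm maintains a single error bound $\zeta$ for the derivatives. This
bound is only modified by the following test, whose arguments are a radius $r$,
a model decrement $t$ and an absolute tolerance $a\ge0$.

\begin{algorithm}[\CHECK$(r,t,a)$]
If $t>0$ and $\zeta\chi_j(r)\le\omega t$, return \texttt{relative}.
Otherwise, if $\zeta\chi_j(r)\le\omega a$, return \texttt{absolute}.
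Otherwise, if $\gamma_\zeta\zeta>\vartheta_d$, replace $\zeta$ by
$\gamma_\zeta\zeta$ (a \emph{tightening}) and return \texttt{insufficient}.
Otherwise, return \texttt{terminal}.
\end{algorithm}

We say that a call \emph{passes} if it returns \texttt{relative} or
\texttt{absolute}. By inspection,
\begin{equation}\label{pass}
\text{a call passes if and only if}\quad
\zeta\chi_j(r)\le\omega\max[t,a].
\end{equation}
In particular, a call which passes with $t>a$ returns \texttt{relative}.

\subsection{The \TR\ algorithm}

We now collect Algorithms~3.2--3.5 of \cite{BGMT21} in a single
statement.\footnote{In \cite{BGMT21}, \CHECK\ receives a tolerance $\xi$, and
our $a$ is $\xi r^j/j!$. We correct two misprints as in \cite{CGT20}: the
factors $1/\ell!$ in the Taylor expansion, and $\gamma_2<1$. The inequality
$\zeta\ge\vartheta_d$ in Step~0 expresses that no request can be made below the
noise level, and is also used in the proof of \cite[Lemma~3.10]{BGMT21}. The
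further lower bounds imposed there on $\kappa_\zeta$ are not needed.}
When the algorithm stops, it returns $\tilde x=x_k$, a status, the current
order $j$, the value $\delta=\delta_k$ and a radius $\nu$.

\begin{algorithm}[\TR]\mbox{}
\begin{description}
\item[Step 0: Initialization.]
Given are $x_0$, tolerances $\epsilon\in(0,1)^q$ with smallest entry $\emin$,
and constants such that
\begin{gather*}
\theta\in[\emin,1],\quad 0<\Delta_0\le\Delta_{\max},\quad
0<\eta_1\le\eta_2<1,\quad 0<\gamma_1\le\gamma_2<1<\gamma_3,\\
\varsigma\in(0,1],\quad \gamma_\zeta\in(0,1),\quad
0<\omega<\min[\tfrac12\eta_1,\tfrac14(1-\eta_2)],\quad\kappa_\zeta>0.
\end{gather*}
Choose $\zeta>0$ with $\vartheta_d\le\zeta\le\kappa_\zeta$, and set $k=0$.

\item[Step 1: Termination test.]
Set $\delta_k=\min[\Delta_k,\theta]$. For $j=1,\ldots,q$, set
\[
\tau_{k,j}=\frac{\varsigma\epsilon_j}{1+\omega}\,\frac{\delta_k^j}{j!}
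\]
and proceed as follows.
\begin{enumerate}
\item[(a)] Evaluate those derivatives of orders $1$ to $j$ at $x_k$ which are
not available with accuracy $\zeta$. Find $d$ with $\|d\|\le\delta_k$ and
$m(d)\ge\varsigma\bphi^{\delta_k}$, and call
\[
\CHECK\big(\delta_k,\;m(d),\;\tfrac12(1+\omega)\tau_{k,j}\big).
\]
\item[(b)] On \texttt{insufficient}, repeat (a). On \texttt{terminal}, stop with
status \texttt{in-noise-phi} and $\nu=\delta_k$.
\item[(c)] If $m(d)>\tau_{k,j}$, go to Step~2 with this $j$ and $d_k=d$.
\end{enumerate}
If the loop ends, stop with status \texttt{approximate-minimizer}, $j=q$ and
$\nu=\delta_k$.

\item[Step 2: Step computation.]
If $\Delta_k\le\theta$, set $s_k=d_k$ and go to Step~3. Otherwise:
\begin{enumerate}
\item[(a)] Evaluate those derivatives of orders $1$ to $j$ at $x_k$ which are
not available with accuracy $\zeta$. Find $s_k$ with $\|s_k\|\le\Delta_k$ and
$m(s_k)\ge m(d_k)$, and call
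\[
\CHECK\big(\|s_k\|,\;m(s_k),\;\tfrac14\tau_{k,j}\min[1,\|s_k\|/\theta]^j\big).
\]
\item[(b)] On \texttt{relative}, go to Step~3. On \texttt{insufficient}, repeat
(a). On \texttt{terminal}, stop with status \texttt{in-noise-s} and
$\nu=\|s_k\|$.
\end{enumerate}

\item[Step 3: Acceptance test.]
Set $t_k=m(s_k)$. If $t_k\le\vartheta_f/\omega$, stop with status
\texttt{in-noise-f} and $\nu=\max[\delta_k,\|s_k\|]$. Otherwise, obtain
approximations $\barf(x_k)$ and $\barf(x_k+s_k)$ with errors at most
$\omega t_k$, and set
\[
\rho_k=\frac{\barf(x_k)-\barf(x_k+s_k)}{t_k}.
\]
If $\rho_k\ge\eta_1$, set $x_{k+1}=x_k+s_k$. Otherwise, set $x_{k+1}=x_k$.

\item[Step 4: Radius update.]
Choose
\[
\Delta_{k+1}\in
\begin{cases}
[\gamma_1\Delta_k,\gamma_2\Delta_k]&\text{if }\rho_k<\eta_1,\\
[\gamma_2\Delta_k,\Delta_k]&\text{if }\eta_1\le\rho_k<\eta_2,\\
[\Delta_k,\min(\Delta_{\max},\gamma_3\Delta_k)]&\text{if }\rho_k\ge\eta_2,
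\end{cases}
\]
increase $k$ by one and return to Step~1.
\end{description}
\end{algorithm}

Iteration $k$ is \emph{complete} if it reaches Step~4, and \emph{successful} if
moreover $\rho_k\ge\eta_1$. The bound $\zeta$ never increases and never falls
below $\vartheta_d$. We also have $\omega<1/6$, because
$2\omega+4\omega<\eta_1+(1-\eta_2)\le1$.

\subsection{The decrease retained by a step}

If iteration $k$ reaches Step~2, let $D_k$ and $\zeta_k$ be the values of
$m(d_k)$ and $\zeta$ on leaving Step~1. The model may change during Step~2, but
these two numbers stay fixed.

\begin{lemma}\label{l:step}
Suppose that iteration $k$ reaches Step~2 with order $j$. Then
\begin{equation}\label{D}
D_k>\tau_{k,j}\qquad\text{and}\qquad\zeta_k\chi_j(\delta_k)\le\omega D_k,
\end{equation}
and every trial step $s_k$ satisfies
\begin{equation}\label{keep}
m(s_k)\ge\tfrac23D_k.
\end{equation}
No call in Step~2 returns \texttt{absolute}, and, if Step~3 is reached,
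\begin{equation}\label{rel}
\zeta\chi_j(\|s_k\|)\le\omega t_k.
\end{equation}
\end{lemma}

\begin{proof}
The last call of Step~1 passed with $t=D_k>\tau_{k,j}>a$, so \eqref{pass} gives
\eqref{D}. By \eqref{err}, the value at $d_k$ of the model used in that call,
and of each later model of the iteration, is within $\omega D_k$ of
$\Delta T_j(x_k,d_k)$. Hence
$m(s_k)\ge m(d_k)\ge(1-2\omega)D_k\ge\frac23D_k$. Every call in Step~2 thus has
$t>\frac23\tau_{k,j}>a$, which excludes \texttt{absolute}. Finally, \eqref{rel}
is the \texttt{relative} test if $\Delta_k>\theta$, and follows from \eqref{D}
otherwise.
\end{proof}

\subsection{Evaluation complexity and optimality of the final point}

The only other fact we need is a lower bound on the radius. Define
\[
\kappa=\min\Big[\Delta_0,\frac{\gamma_1\varsigma\omega}{L}\Big]
\qquad\text{and}\qquad
c=\frac{\varsigma\kappa^q}{2\,q!},
\qquad\text{so that }0<c<\kappa<1.
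\]

\begin{lemma}\label{l:radius}
Suppose that AS.1 and AS.2 hold. Then, at every iteration and for all
$j\in\{1,\ldots,q\}$,
\begin{equation}\label{floor}
\Delta_k\ge\delta_k\ge\kappa\emin
\qquad\text{and}\qquad
\tau_{k,j}\ge c\,\emin^{q+1}.
\end{equation}
\end{lemma}

\begin{proof}
Consider a complete iteration of order $j$ with
$\Delta_k\le\varsigma\omega\emin/L$. Then $\Delta_k\le\theta$, so $t_k=D_k$ and
\[
\frac{L\|s_k\|^{j+1}}{(j+1)!}
\le\omega\,\frac{\varsigma\emin}{2}\,\frac{\delta_k^j}{j!}
\le\omega\tau_{k,j}\le\omega t_k.
\]
The numerator of $\rho_k$ differs from $t_k$ by four errors: the Taylor
remainder \eqref{taylor}, which we have just bounded, the model error, bounded
by \eqref{err} and \eqref{rel}, and the two errors in $\barf$. Each is at most
$\omega t_k$, so $\rho_k\ge1-4\omega>\eta_2$ and $\Delta_{k+1}\ge\Delta_k$. The
radius can therefore only decrease from a value above
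$\varsigma\omega\emin/L$, and it always satisfies
$\Delta_{k+1}\ge\gamma_1\Delta_k$. By induction, $\Delta_k\ge\kappa\emin$. The
other bounds follow from $\theta\ge\emin$ and the definition of $\tau_{k,j}$.
\end{proof}

\begin{theorem}\label{t:main}
Suppose that AS.1--AS.3 hold, and let
$M=\max[\vartheta_f,\vartheta_d\emin,\emin^{q+1}]$. There are positive
constants $\kappa_A$, $\kappa_B$ and $\kappa_C$, independent of $\epsilon$,
$\theta$, $\vartheta_f$, $\vartheta_d$ and $x_0$, such that the \TR\ algorithm
stops after at most
\begin{equation}\label{bound}
\kappa_A\,\frac{f(x_0)-\flow}{M}+\kappa_B|\log\emin|+\kappa_C
\end{equation}
evaluations of $f$, and at most as many evaluations of each of its first $q$
derivatives. The returned $\tilde x$, $j$, $\delta$ and $\nu$ have the
following properties.
\begin{enumerate}
\item[(i)] The bound $\phi_i^\delta(\tilde x)\le\epsilon_i\delta^i/i!$ holds for
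all $i<j$. It holds for all $i\le q$ if the status is
\texttt{approximate-minimizer}.
\item[(ii)] If the status is \texttt{in-noise-phi}, then
\[
\phi_j^\delta(\tilde x)\le
\max\Big[4,\frac2\varsigma\Big]\frac{\vartheta_d}{\gamma_\zeta\omega}\,\delta.
\]
\item[(iii)] If the status is \texttt{in-noise-s}, and
$\sigma=m(s_k)/\bphi^\nu\in(0,1]$ is the fraction of the best model decrease in
the ball of radius $\nu$ achieved by the last trial step, then
\[
\phi_j^\nu(\tilde x)\le
\max\Big[4,\frac2\sigma\Big]\frac{\vartheta_d}{\gamma_\zeta\omega}\max[\nu,\nu^j]
\qquad\text{and}\qquad
\phi_j^\delta(\tilde x)\le
\frac{4\vartheta_d}{\varsigma\gamma_\zeta\omega}\max[\nu,\nu^j].
\]
\item[(iv)] If the status is \texttt{in-noise-f} and the last step $s_k$
maximizes $m$ in the ball of radius $\Delta_k$, then
\[
\phi_j^\nu(\tilde x)\le
\vartheta_f\Big(\frac1\omega+\max\big[1,\tfrac32\gamma_\zeta\big]\Big).
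\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Number of evaluations.}
Consider any finite initial part of the run. Suppose that it contains $N$
complete iterations, $S$ of them successful, and $I$ tightenings. At a complete
iteration we have $t_k>\vartheta_f/\omega$ and $t_k\ge\frac23D_k$, while
\eqref{D}, \eqref{chi} and $\zeta_k\ge\vartheta_d$ give
$D_k\ge\max[\vartheta_d\delta_k,\tau_{k,j}]$. Hence $t_k\ge\frac23cM$ by
\eqref{floor}. A successful iteration reduces $f$ by at least
$(\eta_1-2\omega)t_k$, and the others leave it unchanged, so
\begin{equation}\label{S}
S\le\frac{3}{2c(\eta_1-2\omega)}\,\frac{f(x_0)-\flow}{M}.
\end{equation}
Step~4 and \eqref{floor} give
$\kappa\emin\le\Delta_N\le\Delta_0\gamma_3^S\gamma_2^{N-S}$, that is
\begin{equation}\label{N}
N\le\frac{S\log(\gamma_3/\gamma_2)+|\log\emin|+\log(\Delta_0/\kappa)}{|\log\gamma_2|}.
\end{equation}
Every call to \CHECK\ has $r\le\Delta_{\max}$ and
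$\max[t,a]\ge\frac12\tau_{k,j}$, by the choice of $a$ in Step~1 and by
\eqref{D} and \eqref{keep} in Step~2. If $I\ge1$, the call causing the $I$-th
tightening did not pass, although it had
$\zeta\le\gamma_\zeta^{I-1}\kappa_\zeta$. Thus \eqref{pass} and \eqref{floor}
give
$\gamma_\zeta^{I-1}\kappa_\zeta\chi_q(\Delta_{\max})>\frac12\omega c\,\emin^{q+1}$,
and so
\begin{equation}\label{I}
I\le1+\frac{(q+1)|\log\emin|
+\big|\log\big(2\kappa_\zeta\chi_q(\Delta_{\max})/(\omega c)\big)\big|}
{|\log\gamma_\zeta|}.
\end{equation}
Since an inner loop is only repeated after a tightening, the run is finite. It
evaluates $f$ at most $2N$ times. It evaluates each derivative at most once per
iteration started and once per tightening, that is at most $N+1+I$ times.
The bound \eqref{bound} now follows from \eqref{S}--\eqref{I}.

\medskip\noindent
\emph{Proof of (i).}
From now on, $k$ is the last iteration. For each order $i$ in question, the last
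call of that order in Step~1 passed with $\max[t,a]\le\tau_{k,i}$. By
\eqref{phi} and \eqref{pass},
\[
\phi_i^\delta(\tilde x)\le\frac{\tau_{k,i}}{\varsigma}+\omega\tau_{k,i}
\le\frac{1+\omega}{\varsigma}\,\tau_{k,i}=\epsilon_i\frac{\delta^i}{i!}.
\]

\noindent
\emph{Proof of (ii) and (iii).}
In case (ii), set $\sigma=\varsigma$ and note that $\nu=\delta\le1$. In both
cases, the last call had $r=\nu$ and $t\ge\sigma\bphi^\nu$. It returned
\texttt{terminal}, so $\zeta\le\vartheta_d/\gamma_\zeta$. Writing
$B=\vartheta_d\max[\nu,\nu^j]/(\gamma_\zeta\omega)$, we obtain from
\eqref{pass} and \eqref{chi} that
\[
\omega t<\zeta\chi_j(\nu)\le\tfrac74\omega B.
\]
With $\lambda=\max[2,1/\sigma]$ we have $\omega<\lambda/12$, and \eqref{phi}
yields
\[
\phi_j^\nu(\tilde x)\le\tfrac74(\lambda+\omega)B\le2\lambda B.
\]
This is (ii) and the first bound of (iii). For the second, apply \eqref{phi} to
the last model of Step~1, and use \eqref{D} and \eqref{keep}:
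\[
\phi_j^\delta(\tilde x)\le\frac{1+\omega}{\varsigma}D_k
\le\frac{7}{6\varsigma}\cdot\frac32\,t\le\frac{49}{16\varsigma}B
\le\frac{4B}{\varsigma}.
\]

\noindent
\emph{Proof of (iv).}
Since $\nu\le\Delta_k$, we have $\bphi^\nu\le t_k\le\vartheta_f/\omega$. By
\eqref{phi}, it suffices to show that
$\zeta\chi_j(\nu)\le\max[1,\frac32\gamma_\zeta]\,\omega t_k$. If
$\nu=\|s_k\|$, this follows from \eqref{rel}. If $\nu=\delta_k$, it follows
from \eqref{D}: either Step~2 made no tightening, and then $\zeta=\zeta_k$ and
$D_k\le t_k$, or it made one, and then $\zeta\le\gamma_\zeta\zeta_k$ and
$D_k\le\frac32t_k$.
\end{proof}

We now compare this statement with \cite[Theorem~3.12]{BGMT21}. The bound
\eqref{bound} gives both explicit evaluation bounds of that theorem, and (i)
gives its two $\epsilon$-optimality guarantees. The constants of \cite{BGMT21}
involve $|\log\vartheta_d|$, the derivatives at $x_0$, and $\theta$, which may
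be as small as $\emin$. Ours involve none of these.

For the three exits caused by noise, the bounds printed in \cite{BGMT21} are,
in the order of (ii)--(iv),
\begin{equation}\label{printed}
\phi_j^\delta(\tilde x)\le\frac{4\vartheta_d}{\gamma_\zeta\omega}\delta,\qquad
\phi_j^\nu(\tilde x)\le\frac{4\vartheta_d}{\gamma_\zeta\omega}\max[\nu,\nu^j],\qquad
\phi_j^\nu(\tilde x)\le\frac{\vartheta_f}{\varsigma}\Big(1+\frac1\omega\Big),
\end{equation}
the last under the same hypothesis on $s_k$ as in (iv). Theorem~\ref{t:main}
gives the first if $\varsigma\ge1/2$ and the second if $\sigma\ge1/2$. It gives
the third if $\gamma_\zeta\le2/3$, and also if $\varsigma\le14/15$, because
$1/\omega>6$. The appendix shows that none of the three holds without some
restriction. The proofs of the first two in \cite{BGMT21} apply, at the
maximizer of the exact decrement, a bound on the model which is only known at
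the vector tested. The proof of the third does not allow for a change of model
in Step~2. The first two bounds can be enforced for any $\varsigma$, without
affecting \eqref{bound}, by solving the subproblem to within a factor two
whenever \CHECK\ would otherwise return \texttt{terminal}.

Finally, the evaluation bounds are abbreviated in \cite{BGMT21} as
$\mathcal{O}(1/M)$. For bounded noise levels, \eqref{bound} has this order as
long as $\vartheta_f|\log\emin|$ is bounded, since $\emin|\log\emin|\le1$. For
the evaluations of $f$, this proviso can be dropped. Indeed, at a complete
iteration with $\Delta_k\le\min[1,\vartheta_f]/L$, the Taylor remainder is at
most $\vartheta_f<\omega t_k$. The proof of Lemma~\ref{l:radius} then gives
$\Delta_k\ge\kappa\mu$ for all $k$, where $\mu=\max[\emin,\min[1,\vartheta_f]]$.
Hence $|\log\emin|$ may be replaced in \eqref{N} by
$|\log\mu|\le1/\mu\le\max[1,\vartheta_f,\vartheta_d]/M$. For the derivatives,
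the logarithmic term is necessary. If $q=1$, $f\equiv0$, $\vartheta_d=0$ and the
gradients returned are exact, then Step~1 tightens $\zeta$ until
$\zeta\le\frac12\omega\varsigma\epsilon_1$, whatever the value of
$\vartheta_f$.

\section{Conclusions and Perspectives}\label{s:concl}

The classical trust-region argument covers dynamic accuracy and intrinsic noise
once it is supplemented by the equivalence \eqref{pass} and by
Lemma~\ref{l:step}. The same two facts determine the optimality attained at
termination, and show how it depends on the quality of the last subproblem
solution. Lipschitz continuity enters only through the lower bound on the
radius, so an extension to other smoothness assumptions would start by
replacing Lemma~\ref{l:radius}.

{\footnotesize
\begin{thebibliography}{9}

\bibitem{BGMT19}
S.~Bellavia, G.~Gurioli, B.~Morini, and Ph.~L. Toint.
Adaptive regularization algorithms with inexact evaluations for nonconvex
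optimization.
\emph{SIAM Journal on Optimization}, 29(4):2881--2915, 2019.

\bibitem{BGMT21}
S.~Bellavia, G.~Gurioli, B.~Morini, and Ph.~L. Toint.
The impact of noise on evaluation complexity: the deterministic trust-region
case. arXiv:2104.02519, April 2021. Journal version:
\emph{Journal of Optimization Theory and Applications}, 196:700--729, 2023.

\bibitem{BGMT22}
S.~Bellavia, G.~Gurioli, B.~Morini, and Ph.~L. Toint.
Trust-region algorithms: probabilistic complexity and intrinsic noise with
applications to subsampling techniques. arXiv:2112.06176, 2021. Journal version:
\emph{EURO Journal on Computational Optimization}, 10:100043, 2022.

\bibitem{CGT20}
C.~Cartis, N.~I.~M. Gould, and Ph.~L. Toint.
Strong evaluation complexity of an inexact trust-region algorithm for
arbitrary-order unconstrained nonconvex optimization. arXiv:2011.00854, 2020.

\bibitem{CGT22}
C.~Cartis, N.~I.~M. Gould, and Ph.~L. Toint.
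\emph{Evaluation Complexity of Algorithms for Nonconvex Optimization: Theory,
Computation and Perspectives}. SIAM, Philadelphia, 2022.

\bibitem{CGT00}
A.~R. Conn, N.~I.~M. Gould, and Ph.~L. Toint.
\emph{Trust-Region Methods}. SIAM, Philadelphia, 2000.

\bibitem{GST08}
S.~Gratton, A.~Sartenaer, and Ph.~L. Toint.
Recursive trust-region methods for multiscale nonlinear optimization.
\emph{SIAM Journal on Optimization}, 19(1):414--444, 2008.

\end{thebibliography}
}

\appendix
\section*{Appendix: Counterexamples to the Bounds \eqref{printed}}

Let $u=10^{-3}$. In all three examples, $x_0=0$, $\omega=1/10$,
$\eta_1=\eta_2=1/2$, $\kappa_\zeta=1$, $\Delta_0=\Delta_{\max}=2$ and
$\epsilon_q=u$, with $\epsilon_1=1/2$ when $q=2$. Each run stops at iteration~0
and only uses derivatives at the origin. We therefore specify $f$ near the
origin. Multiplying it by a smooth cutoff with compact support ensures
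AS.1--AS.3.

In the first two examples, the derivatives returned are exact, $\zeta=u$,
$\gamma_\zeta=1/2$ and $\vartheta_d=u/2$. A call which does not pass then
returns \texttt{terminal}, and $4\vartheta_d/(\gamma_\zeta\omega)=40u$.

\medskip\noindent
\textbf{The first bound.}
Let $n=q=1$, $\theta=1$, $\varsigma<1/8$ and $f(x)=-5ux/\varsigma$. The
displacement $d=\varsigma$ is admissible, with $m(d)=5u$. The call does not
pass, since $\zeta\chi_1(1)=u>u/2=\omega\max[t,a]$. The status is
\texttt{in-noise-phi} with $\delta=1$, but $\phi_1^1(0)=5u/\varsigma>40u$. A
factor of order $1/\varsigma$ is thus necessary in (ii).

\medskip\noindent
\textbf{The second bound.}
Let $n=q=2$, $\varsigma=1$, $\theta\in[u,1/10]$ and $f(y,z)=-2uy^2/\theta^2$.
For $j=1$, the model vanishes and the call returns \texttt{absolute}, since
$u\theta\le\theta/40$. For $j=2$, the maximizer $d=(\theta,0)$ has
$m(d)=2u>\tau_{0,2}$, and the call passes, since $u\chi_2(\theta)\le u/5$. The
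step $s_0=(\theta,\sqrt{1-\theta^2})$ is admissible, with $m(s_0)=2u$. Its call
does not pass, since $u\chi_2(1)>u/5$. The status is \texttt{in-noise-s} with
$\nu=1$, but $\phi_2^1(0)=2u/\theta^2\ge200u$. Here $\sigma=\theta^2$, so
$\phi_2^1(0)$ is exactly one tenth of the first bound in (iii).

\medskip\noindent
\textbf{The third bound.}
Let $n=1$, $q=2$, $\varsigma=\theta=1$, $\gamma_\zeta=9/10$, $\vartheta_d=0$,
$\vartheta_f=45u/32$ and $f(x)=31u(x^2/2-x)$. Start with $\zeta=10u/9$ and with
the approximations $-32u$ and $30u$ of $f'(0)$ and $f''(0)$. For $j=1$, the call
passes and $m(d)=32u\le\tau_{0,1}$. For $j=2$, the model is
$m(v)=u(32v-15v^2)$, so $d=1$ and $m(d)=17u>\tau_{0,2}$. The call passes, since
$\zeta\chi_2(1)=5u/3\le1.7u$.

In Step~2, take the global maximizer $s_0=16/15$. Since
\[
\zeta\chi_2(s_0)=\tfrac{736}{405}u>\tfrac{128}{75}u=\omega m(s_0),
\]
the bound $\zeta$ is tightened to $u$. Let the new approximations be $-30u$ and
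$32u$, so that $m(v)=u(30v-16v^2)$, and take the new global maximizer
$s_0=15/16$. Now
\[
\zeta\chi_2(s_0)=\tfrac{705}{512}u\le\tfrac{45}{32}u=\omega m(s_0)=\vartheta_f.
\]
The call returns \texttt{relative}, and Step~3 stops with status
\texttt{in-noise-f} and $\nu=1$. However,
\[
\phi_2^1(0)=\tfrac{496}{32}u>\tfrac{495}{32}u
=\frac{\vartheta_f}{\varsigma}\Big(1+\frac1\omega\Big).
\]

\end{document}
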